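\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\G}{\bm{G}}
\newcommand{\vv}{\bm{v}}
\newcommand{\h}{\bm{h}}
\newcommand{\PE}{\mathcal{P}^{\mathrm E}}
\newcommand{\PC}{\mathcal{P}^{\mathrm{CVaR}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\viol}{\mathrm{viol}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\newcommand{\step}[1]{\medskip\noindent\emph{$\bullet$ #1:}}

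\title{Sharp Step-Size Thresholds for a Stochastic Primal-Dual Method\\ without Dual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the worst-case error of the stochastic primal-dual method of Madavan and Bose depends on its step-sizes. The setting is a convex program that has a saddle point, with bounded second moments for the sampled subgradients and constraint values. Let $\Lambda$ be the bound for the constraint subgradients. For nonincreasing steps with sum $S$ and sum of squares $A$, the averaged iterate has expected suboptimality $O(e^{\Lambda A}/S)$ and expected violation $O(e^{\Lambda A/2}/S)$. Two-variable examples attain each bound for constant steps over long horizons, and for steps $\gamma/\sqrt{k}$ whenever that bound does not grow. The latter schedule thus has two thresholds. Convergence is guaranteed if $\Lambda\gamma^2<1/2$. If $\Lambda\gamma^2>1/2$, the iterates can converge to the worst feasible point. If $\Lambda\gamma^2\ge1$, the violation can stay bounded away from zero. On compact domains, Slater's condition moves the convergence threshold from $1/2$ to exactly $1$. These results hold for both Gauss--Seidel and Jacobi dual updates. For one $C$-Lipschitz CVaR constraint at level $\beta$, on a compact domain and with a sufficiently wide box for the auxiliary variable, the convergence threshold is exactly $\gamma^2=(1-\beta)/(2C^2+2\beta)$.
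\end{abstract}

\section{Introduction}

Consider the risk-constrained problem
\begin{equation}
\PC:\quad \min_{\x\in\X}\ F(\x):=\CVaR_\alpha[f_\omega(\x)]
\quad\text{subject to}\quad G^i(\x):=\CVaR_{\beta_i}[g^i_\omega(\x)]\le0,\ \ i=1,\dots,m.
\end{equation}
The set $\X\subseteq\R^n$ is closed and convex. The functions $f_\omega,g^i_\omega$ are convex in $\x$ and integrable in $\omega$, and the levels $\alpha,\beta_i$ lie in $[0,1)$. Conditional value at risk is given by the formula of Rockafellar and Uryasev \cite{RU},
\begin{equation}\label{eq:RU}
\CVaR_\beta[Y]=\min_{u\in\R}\Big\{u+\frac{1}{1-\beta}\E[Y-u]^+\Big\}.
\end{equation}
When all levels are zero, $F$ and $G^i$ are expectations, and we call the problem $\PE$.

Madavan and Bose \cite{MB} solve these problems by alternating a projected subgradient step in $\x$ with an ascent step in the multipliers. The ascent step uses a fresh sample at the new primal iterate, and the multipliers are neither capped nor regularized. For step-sizes $\gamma_k$, write
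\[
S_K:=\sum_{k=1}^K\gamma_k,\qquad A_K:=\sum_{k=1}^K\gamma_k^2 .
\]
Their Theorem 2.2 bounds the expected suboptimality and violation after $K$ iterations by
\begin{equation}\label{eq:MB}
\frac{P_1+P_2A_K}{4S_K(1-P_3A_K)},\qquad\text{provided that } P_3A_K<1,
\end{equation}
where $P_1,P_2,P_3$ depend on the problem. The proviso is what replaces an a priori bound on the multipliers. It limits constant steps, more severely as risk aversion grows. It also eventually excludes the standard schedule $\gamma/\sqrt k$, however small $\gamma$ is. We ask how much of this restriction belongs to the method and how much to its analysis.

In Section \ref{sec:E}, we answer this question for $\PE$, assuming a saddle point, bounded second moments and nonincreasing steps. The pole in \eqref{eq:MB} can be replaced by $e^{\Lambda A_K}$ for suboptimality and by $e^{\Lambda A_K/2}$ for violation. Here $\Lambda\le P_3/(8m)$ measures the spread of the constraint subgradients. Our main result is that both exponentials are attained, with the same $\Lambda$, for slowly varying steps that are small relative to the reciprocal of the exponential. For $\gamma_k=\gamma/\sqrt k$ and $\lambda:=\Lambda\gamma^2$, the worst-case errors are as follows.
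\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0<\lambda<1/2$ & $1/2\le\lambda<1$ & $\lambda\ge1$\\
\midrule
suboptimality & $\Theta(K^{\lambda-1/2})$ & $\Omega(1)$ & $\Omega(1)$\\
violation & $\Theta(K^{(\lambda-1)/2})$ & $\Theta(K^{(\lambda-1)/2})$ & $\Omega(1)$\\
\bottomrule
\end{tabular}
\end{center}
In particular, no choice of $\gamma$ comes within logarithmic factors of $K^{-1/2}$. The table is the same for the Jacobi update, whose comparison with the Gauss--Seidel update was left open in \cite{MB}. We also show that, on a compact domain, a Slater point restores convergence for $\lambda<1$ but not for $\lambda>1$. A one-variable stochastic linear program then shows that the fresh sample can itself cause the failure.

In Section \ref{sec:CVaR}, we treat $\PC$ on a compact domain, with a sufficiently wide box for the auxiliary variables of \eqref{eq:RU}. For one $C$-Lipschitz constraint, the sharp constant for suboptimality is $\Lambda=(C^2+\beta)/(1-\beta)$. The corresponding constant in \cite{MB} is $P_3=16(C^2+1)/(1-\beta)^2$. Whenever $\lambda>1/2$, we construct a fixed deterministic problem on which the objective values of the iterates tend to their maximum.

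\section{Algorithm for \texorpdfstring{$\PE$}{PE} and its worst-case error}\label{sec:E}

Let $J_\omega(\x)$ be the matrix whose rows are the subgradients $\nabla g^i_\omega(\x)$. As in \cite{MB}, any measurable choice of subgradients is allowed. Algorithm \ref{alg} with the Gauss--Seidel option is the method of \cite{MB}. All samples are independent and identically distributed.

\begin{algorithm}[ht]
Choose $\x_1\in\X$, $\z_1=0$ and step-sizes $\gamma_1\ge\gamma_2\ge\dots>0$\;
\For{$k\ge1$}{
$\x_{k+1}\gets\proj_\X\big[\x_k-\gamma_k\big(\nabla f_{\omega_k}(\x_k)+J_{\omega_k}(\x_k)^\top\z_k\big)\big]$\;
$\vv_k\gets\g_{\omega_{k+1/2}}(\x_{k+1})$ (Gauss--Seidel), or $\vv_k\gets\g_{\omega_k}(\x_k)$ (Jacobi)\;
$\z_{k+1}\gets[\z_k+\gamma_k\vv_k]^+$\;
}
\caption{Primal-dual subgradient method, with two options for the dual update.}\label{alg}
\end{algorithm}

Write $\Lag(\x,\z):=F(\x)+\z^\top\G(\x)$, and let $p_\star$ be the optimal value. The output and its errors are
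\[
\bar\x_{K+1}:=\frac1{S_K}\sum_{k=1}^K\gamma_k\x_{k+1},\qquad
\gap_K:=\E F(\bar\x_{K+1})-p_\star,\qquad
\viol_K:=\max_i\E G^i(\bar\x_{K+1}).
\]
For any sequence, $\Delta b_k$ denotes $b_{k+1}-b_k$.

\begin{assumption}\label{as:E}
There are constants $M,D,\Lambda>0$ and a matrix $N$ such that the following hold for all $\x,\x'\in\X$ and $\z\in\R^m$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E\|\nabla f_\omega(\x)\|^2\le M^2$.
\item $\E\|\g_\omega(\x)\|^2\le D^2$.
\item $\E\|(J_\omega(\x)-N)^\top\z\|^2\le\Lambda\|\z\|^2$ and $\|N(\x-\x')\|\le2D$.
\item $\Lag$ has a saddle point $(\x_\star,\z_\star)\in\X\times\R^m_+$.
\end{enumerate}
\end{assumption}

Assumption 2.1 of \cite{MB} implies these conditions with $N=0$ and, in their notation, $\Lambda=\|\bm C_G\|^2+\|\bm\sigma_G\|^2\le P_3/(8m)$. For affine constraints one may take $N=\E J_\omega$, so that $\Lambda$ is a variance.

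\begin{theorem}[Upper bounds for $\PE$]\label{thm:upper}
Suppose Assumption \ref{as:E} holds, and put
\[
B:=\|\x_1-\x_\star\|+\|\z_\star\|+3\gamma_1D+(2M+3D)/\sqrt\Lambda .
\]
For nonincreasing steps and either dual update,
\begin{equation}\label{eq:upper}
\gap_K\le\frac{72B^2e^{\Lambda A_K}}{S_K},\qquad
\viol_K\le\frac{12Be^{\Lambda A_K/2}}{S_K},\qquad
\E\|\z_{K+1}\|^2\le144B^2e^{\Lambda A_K}.
\end{equation}
\end{theorem}

Replacing $(f_\omega,\g_\omega,\gamma_k)$ by $(tf_\omega,t\g_\omega,\gamma_k/t)$ leaves the iterates unchanged and multiplies $\Lambda$ by $t^2$. It therefore suffices to give lower bounds for $\Lambda=1$. For $\kappa\ge1$ and $\rho\in[0,1]$, consider the deterministic problem
\begin{equation}\label{eq:hard}
\min_{(x,y)\in[0,1]^2}\ \max\{-x,4\kappa x\}+y
\quad\text{subject to}\quad |x|-\rho y\le0 .
\end{equation}
We start at the origin and use left derivatives at $x=0$. Assumption \ref{as:E} holds with $M=5\kappa$, $D=\Lambda=1$, $N=(0,-\rho)$ and $(\x_\star,z_\star)=0$.

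\begin{theorem}[Lower bounds for $\PE$]\label{thm:lower}
For each $\kappa\ge1$ there is $c_\kappa>0$ such that the following hold for either dual update. Let $\gamma_1,\dots,\gamma_K$ be nonincreasing, with $1/\gamma_{k+1}-1/\gamma_k\le\kappa$ for $k<K$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\gamma_ke^{A_k/2}\le\kappa$ for all $k\le K$, then problem \eqref{eq:hard} with $\rho=0$ has
$\viol_K\ge c_\kappa(e^{A_K/2}-1)/S_K$.
\item If $\gamma_ke^{A_k}\le\kappa$ for all $k\le K$, then problem \eqref{eq:hard} with some $\rho=\rho(\kappa,A_K)$ has
$\gap_K\ge c_\kappa(e^{A_K}-1)/S_K$.
\end{enumerate}
\end{theorem}

Earlier analyses control the multipliers in several ways. Nedi\'c and Ozdaglar \cite{NO} project them onto a bounded set. Xu \cite{Xu} and Boob, Deng and Lan \cite{BDL} restrict the steps, as does \cite{MB}. Other methods add regularization or anchoring \cite{MJY,JC,NeuO,AMW}, and nearly optimal rates are now available without Slater's condition \cite{YLL}. These works give sufficient conditions for convergence, mostly of modified methods. We know of no earlier result that locates the point at which Algorithm \ref{alg} fails.

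Factors of the form $e^{cA_K}$ are familiar from Gr\"onwall arguments for stochastic gradient descent \cite{BM}, and a bound with some constant $c$ is routine here. The content of Theorem \ref{thm:upper} is the constant, which Theorem \ref{thm:lower} shows to be exact. The closest negative example that we know is the outward spiral of simultaneous gradient descent-ascent on an unconstrained bilinear game. That spiral needs an unbounded primal domain, and alternating the updates removes it \cite{BGP}. In \eqref{eq:hard}, the domain is compact and alternation does not help. The primal iterate oscillates with amplitude about $\gamma_kz_k$, the dual update reads this as infeasibility, and the larger multiplier widens the oscillation.

\subsection{Proof of Theorem \ref{thm:upper}}

Put $\zeta_k:=\max_{j\le k}(\E\|\z_j\|^2)^{1/2}$. The proof has three steps.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
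\item We find random vectors $\h_k$ with $\|\h_k\|\le2D$ such that
\begin{equation}\label{eq:diss}
\begin{aligned}
&2\gamma_k\E\big[F(\x_{k+1})+\z_k^\top\G(\x_k)-p_\star\big]+\E\|\x_{k+1}-\x_\star\|^2\\
&\qquad\le\E\|\x_k-\x_\star\|^2+2\gamma_k\E[\z_k^\top\Delta\h_k]+\gamma_k^2(2M+\sqrt\Lambda\,\zeta_k)^2 .
\end{aligned}
\end{equation}
\item We add the dual update and sum the cross terms by parts.
\item We solve the resulting recursion for $\zeta_k$.
\end{enumerate}
Only step (a) uses Assumption \ref{as:E}(c). Section \ref{sec:CVaR} relies on this fact.

\step{Step (a) -- Proof of \eqref{eq:diss}}
If $\x_{k+1}=\proj_\X[\x_k-\bm a]$, the optimality condition of the projection gives, for $\x\in\X$,
\begin{equation}\label{eq:proj}
\|\x_{k+1}-\x\|^2\le\|\x_k-\x\|^2-2\langle\bm a,\x_k-\x\rangle-2\langle\bm a,\Delta\x_k\rangle-\|\Delta\x_k\|^2 .
\end{equation}
Take $\x=\x_\star$ and write $\bm a=\gamma_k(\bm e_k+N^\top\z_k)$, where
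$\bm e_k:=\nabla f_{\omega_k}(\x_k)+(J_{\omega_k}(\x_k)-N)^\top\z_k$.
Convexity and $\G(\x_\star)\le0$ give $\E\langle\bm a,\x_k-\x_\star\rangle\ge\gamma_k\E[\Lag(\x_k,\z_k)-p_\star]$.
With $\h_k:=N(\x_1-\x_k)$, we have $-\z_k^\top N\Delta\x_k=\z_k^\top\Delta\h_k$. Since $F$ is $M$-Lipschitz,
\[
2\gamma_k[F(\x_{k+1})-F(\x_k)]-2\gamma_k\langle\bm e_k,\Delta\x_k\rangle-\|\Delta\x_k\|^2\le\gamma_k^2(M+\|\bm e_k\|)^2 .
\]
Minkowski's inequality now yields \eqref{eq:diss}.

\step{Step (b) -- Summation by parts}
Let $\hat\x_k$ be the point at which $\vv_k$ is evaluated. For fixed $\z\ge0$,
\[
\E\|\z_{k+1}-\z\|^2\le\E\|\z_k-\z\|^2+2\gamma_k\E[(\z_k-\z)^\top\G(\hat\x_k)]+\gamma_k^2D^2 .
\]
Add this to \eqref{eq:diss}. With $V_k:=\E\|\x_k-\x_\star\|^2+\E\|\z_k-\z\|^2$ and $\G_k:=\G(\x_k)$, we get
\begin{equation}\label{eq:onestep}
\begin{aligned}
2\gamma_k\E[\Lag(\x_{k+1},\z)-p_\star]+V_{k+1}
\le V_k&+\gamma_k^2\big[(2M+\sqrt\Lambda\,\zeta_k)^2+D^2\big]\\
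&+2\gamma_k\E\big[\z_k^\top\Delta\h_k+\tilde\z_k^\top\Delta\G_k\big],
\end{aligned}
\end{equation}
where $\tilde\z_k=\z_k$ for Gauss--Seidel and $\tilde\z_k=\z$ for Jacobi.

For $k<K$, we have $\E\|\gamma_k\z_k-\gamma_{k+1}\z_{k+1}\|\le\gamma_k^2D+(\gamma_k-\gamma_{k+1})\zeta_K$. Hence, for any random vectors with $\|\bm b_k\|\le H$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^K\gamma_k\E[\z_k^\top\Delta\bm b_k]\le H(\gamma_1\zeta_K+DA_K),
\qquad
\Big\|\sum_{k=1}^K\gamma_k\Delta\bm b_k\Big\|\le2\gamma_1H .
\end{equation}
The last terms of \eqref{eq:onestep} therefore sum to at most $6\gamma_1D\zeta_K+6D^2A_K+4\gamma_1D\|\z\|$. This is linear in $\zeta_K$, which is why the choice of dual update does not affect the exponent. For $\z\in\{0,\z_\star\}$, Jensen's inequality and the definition of $B$ give
\begin{equation}\label{eq:master}
2S_K\E[\Lag(\bar\x_{K+1},\z)-p_\star]+\E\|\z_{K+1}-\z\|^2
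\le B^2+2B\zeta_K+\Lambda\sum_{k=1}^K\gamma_k^2(\zeta_k+B)^2 .
\end{equation}

\step{Step (c) -- Solving the recursion}
Define $\phi_k\ge3B$ by $\phi_k^2:=9B^2+\Lambda\sum_{j<k}\gamma_j^2(\zeta_j+B)^2$. For $\z=\z_\star$, the first term in \eqref{eq:master} is nonnegative. Also $\E\|\z_{K+1}\|^2\le\E\|\z_{K+1}-\z_\star\|^2+2B\zeta_{K+1}$. The right side of \eqref{eq:master} is nondecreasing in $K$, so
\[
\zeta_{K+1}^2\le4B\zeta_{K+1}+\phi_{K+1}^2-8B^2 .
\]
Thus $\zeta_k\le\phi_k+2B$ for all $k$. It follows that
\[
\phi_{k+1}^2\le\phi_k^2+\Lambda\gamma_k^2(\phi_k+3B)^2\le\phi_k^2+\Lambda\gamma_k^2\,\phi_k(\phi_k+9B).
\]
Hence $\phi_{k+1}+9B\le(1+\Lambda\gamma_k^2/2)(\phi_k+9B)$, and
\[
\zeta_{K+1}+7B\le\phi_{K+1}+9B\le12Be^{\Lambda A_K/2}.
\]
This proves the bound on the multipliers. For $\z=0$, the right side of \eqref{eq:master} is at most $(\phi_{K+1}+B)^2$, which proves the bound on $\gap_K$. Finally, $\z_{K+1}\ge\sum_k\gamma_k\vv_k$ implies $\sum_k\gamma_k\E G^i(\hat\x_k)\le\zeta_{K+1}$. By \eqref{eq:abel} and Jensen's inequality, $S_K\viol_K\le\zeta_{K+1}+2\gamma_1D\le\zeta_{K+1}+B$. \qed

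\subsection{Proof of Theorem \ref{thm:lower}}

We first describe the orbit and the growth of the multiplier, and then derive (i) and (ii). The hypothesis of (ii) implies that of (i), which implies $\gamma_k\le\kappa$. Put
\[
w_k:=1+z_k,\qquad c_0:=e^{-3\kappa^2/2}/(2\kappa).
\]

\step{Step (a) -- The orbit}
We claim that
\begin{equation}\label{eq:orbit}
x_k=0\quad\text{and}\quad x_{k+1}=\min\{1,\gamma_kw_k\}\qquad\text{for odd }k .
\end{equation}
The second equality follows from the first, which holds at $k=1$. The constraint function is at least $-1$, so $z_{k+1}\ge z_k-\kappa$. The step from $x_{k+1}>0$ points left and has length
\[
\gamma_{k+1}(4\kappa+z_{k+1})\ge\frac{w_k+\kappa}{1/\gamma_k+\kappa}+\kappa\gamma_{k+1}\ge\min\{1,\gamma_kw_k\}+\kappa\gamma_{k+1}.
\]
Hence $x_{k+2}=0$, which proves the claim. The second coordinate obeys
\begin{equation}\label{eq:y}
y_{k+1}=\proj_{[0,1]}[y_k+\gamma_k(\rho z_k-1)] .
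\end{equation}
Let $\hat y_k=y_{k+1}$ for Gauss--Seidel and $\hat y_k=y_k$ for Jacobi. For odd $k<K$, put $q_k:=\rho(\gamma_k\hat y_k+\gamma_{k+1}\hat y_{k+1})$. Under either update,
\begin{equation}\label{eq:w}
w_{k+2}\ge w_k+\gamma_{k+1}x_{k+1}-q_k,\qquad
\max\{w_{k+1},w_{k+2}\}\le(1+\gamma_k^2)w_k .
\end{equation}

\step{Step (b) -- Growth of the multiplier}
For odd $k\le K$, let $\pi_k$ be the product of $1+\gamma_j\gamma_{j+1}$ over odd $j<k$. Then
\begin{equation}\label{eq:pi}
e^{A_k/2-\kappa^2}\le\pi_k\le e^{A_k/2}.
\end{equation}
The upper bound uses $2\gamma_j\gamma_{j+1}\le\gamma_j^2+\gamma_{j+1}^2$. The lower bound uses $\log(1+t)\ge t-t^2/2$, together with
\[
2\gamma_j\gamma_{j+1}\ge\gamma_{j+1}^2+\gamma_{j+2}^2,\qquad
\sum_j\gamma_j^4\le\kappa^2\sum_j\gamma_j^2e^{-A_j}\le\kappa^2 .
\]
Set $\theta_k:=\min\{1/\kappa,w_k/\pi_k\}$, so that $\theta_1=1/\kappa$. Since $\gamma_k\theta_k\pi_k\le1$, relations \eqref{eq:orbit} and \eqref{eq:w} give
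\begin{equation}\label{eq:theta}
x_{k+1}\ge\gamma_k\theta_k\pi_k,\qquad \theta_{k+2}\ge\theta_k-q_k/\pi_{k+2},
\end{equation}
the second for $k+2\le K$.

\step{Step (c) -- Proof of (i)}
With $\rho=0$, we have $q_k=0$ and $\theta_k=1/\kappa$. Each even term of $\sum_k\gamma_k^2e^{A_k/2}$ is at most $e^{\kappa^2/2}$ times the term before it. Therefore
\[
S_K\viol_K=\sum_{k\text{ odd}}\gamma_kx_{k+1}
\ge\frac{e^{-\kappa^2}}{\kappa}\sum_{k\text{ odd}}\gamma_k^2e^{A_k/2}
\ge c_0\sum_{k=1}^K\gamma_k^2e^{A_k/2}\ge2c_0(e^{A_K/2}-1).
\]

\step{Step (d) -- Proof of (ii)}
Let $H:=\frac14c_0e^{A_K/2-1}$. If $H<\kappa$, then $A_K$ is bounded in terms of $\kappa$. In that case $\rho=0$ works, by step (c) and $\gap_K\ge\viol_K$.

Suppose $H\ge\kappa$, which forces $A_K>2$. Take $\rho=1/H$ and put $Y:=\sum_{k\le K}\gamma_ky_{k+1}$. Then $S_K\gap_K\ge Y$, so we are done if $Y\ge c_0H^2$. Assume $Y<c_0H^2$. Because $y_1=0$ and the steps are nonincreasing, $\sum_kq_k\le\rho Y<c_0H$.

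Suppose $q_k>0$ for some odd $k\le K-2$. By \eqref{eq:y}, $z_j>H$ for some $j\le k+1$. The upper bound in \eqref{eq:w} gives $w_j\le e^{(A_k+\kappa^2)/2}$, and so \eqref{eq:pi} gives $\pi_{k+2}\ge2\kappa c_0H$. Summing \eqref{eq:theta}, we obtain $\theta_k\ge1/(2\kappa)$ for all odd $k\le K$. Using $z_{k+1}\ge z_k-\kappa$ for the even indices,
\[
z_k\ge c_0e^{A_k/2}-2\kappa\qquad\text{for all }k\le K .
\]

Let $j$ be the first index with $A_j\ge A_K-2$. For $j\le k\le K$, we have $z_k\ge4H-2\kappa\ge2H$. By \eqref{eq:y}, $y_{k+1}\ge\min\{1,\gamma_j+\dots+\gamma_k\}$. The hypothesis of (ii) gives
\[
S':=\sum_{k=j}^K\gamma_k\ge\frac{A_K-A_{j-1}}{\gamma_j}\ge\frac{2e^{A_K-2}}{\kappa}\ge1 .
\]
Hence $Y\ge\int_0^{S'}\min\{1,t\}\,dt\ge S'/2\ge e^{A_K-2}/\kappa$. \qed

\begin{remark}
For a given $K$, the choice of subgradient at $x=0$ is inessential. Extend the range of $x$ to $[-\epsilon,1]$ with $\epsilon<\min\{1,\gamma_K\}$, and start at $x=-\epsilon$. By the slack in step (a), the iterates alternate between $-\epsilon$ and positive values, where both functions are differentiable. As $\epsilon\downarrow0$, this trajectory tends to the one above.
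\end{remark}

\subsection{Step-size thresholds}

Consider first the constant steps $\gamma/\sqrt K$ of \cite{MB}, and put $\lambda:=\Lambda\gamma^2$. Theorem \ref{thm:upper} gives the rate $K^{-1/2}$ for every $\gamma$, with factors $e^\lambda/\gamma$ for suboptimality and $e^{\lambda/2}/\gamma$ for violation. By Theorem \ref{thm:lower} with $\kappa=1$, both factors are sharp when $\lambda\ge1$ and $K\ge\lambda e^{2\lambda}$. For decaying steps, the exponentials change the rate itself.

\begin{corollary}\label{cor}
Let $\gamma_k=\gamma/\sqrt k$ and $\lambda:=\Lambda\gamma^2$. Under Assumption \ref{as:E}, either dual update satisfies
\[
\gap_K\le O(K^{\lambda-1/2}),\qquad \viol_K\le O(K^{(\lambda-1)/2}).
\]
Conversely, there are problems satisfying Assumption \ref{as:E} for which, respectively,
\[
\gap_K\ge cK^{\min\{\lambda-1/2,\,0\}},\qquad \viol_K\ge cK^{\min\{\lambda-1,\,0\}/2}.
\]
The first problem depends on $K$ and the second does not. The constant $c>0$ and the value of $B$ for these problems depend only on $\gamma$ and $\Lambda$.
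\end{corollary}

\begin{proof}
We have $A_K=\gamma^2\log K+O(1)$ and $S_K=\Theta(\sqrt K)$, so the upper bounds follow from Theorem \ref{thm:upper}. For the lower bounds, let $\lambda'=\min\{\lambda,1/2\}$ and $\lambda'=\min\{\lambda,1\}$, respectively. The steps $\sqrt{\lambda'/k}$ satisfy the relevant hypotheses of Theorem \ref{thm:lower} with $\kappa$ independent of $K$. Now multiply both functions in \eqref{eq:hard} by $\sqrt{\lambda'}/\gamma\le\sqrt\Lambda$.
\end{proof}

Remark \ref{rem:wrong} gives a single problem on which the suboptimality does not vanish, for any $\lambda>1/2$. That problem has no strictly feasible point. The next result shows how much such a point helps.

\begin{proposition}[The threshold under Slater's condition]\label{prop:slater}
Let $\gamma_k=\gamma/\sqrt k$ and $\lambda:=\Lambda\gamma^2$, and use either dual update. Consider problems that satisfy Assumption \ref{as:E}, have compact $\X$, and have a point $\x\in\X$ with $\G(\x)<0$. If $\lambda<1$, each such problem satisfies $\limsup_K\gap_K\le0$ and $\limsup_K\viol_K\le0$. If $\lambda>1$, one such problem satisfies $\inf_K\viol_K>0$.
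\end{proposition}

\begin{proof}
Let $\lambda<1$. Corollary \ref{cor} covers the violation. Put $s_k:=\gamma_k\|\z_k\|$. Then $\E s_k^2=O(k^{\lambda-1})$ by \eqref{eq:upper}, and $s_{k+1}\le s_k+\gamma_k^2\|\vv_k\|$. Hence
\begin{equation}\label{eq:sup}
\E\sup_{k\ge j}s_k^2\le\E s_j^2+\sum_{k\ge j}\big[2\gamma_k^2D(\E s_k^2)^{1/2}+\gamma_k^4D^2\big]\longrightarrow0
\quad\text{as }j\to\infty .
\end{equation}
Fix $\x\in\X$ with $G^i(\x)\le-\epsilon<0$ for all $i$, and let $W_k:=\|\x_k-\x\|^2+\|\z_k\|^2$. Write $\E_k$ for expectation given the samples drawn before iteration $k$. Nonexpansiveness of the two projections gives a constant $c$ with
\[
\E_kW_{k+1}\le W_k-2\gamma_k[F(\x_k)-F(\x)]-2\epsilon s_k+c(\gamma_k^2+s_k^2).
\]
For Gauss--Seidel, the last term also absorbs $2\gamma_k\E_k[\z_k^\top\Delta\G_k]$, because $\G$ is Lipschitz.

Let $\sigma$ be the first $k\ge j$ with $s_k>2\epsilon/c$. For $j\le k<\sigma$, the terms in $s_k$ have a nonpositive sum. Therefore
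\[
2\sum_{k=j}^K\gamma_k\E\big[\mathbf 1_{\{k<\sigma\}}(F(\x_k)-F(\x))\big]\le\E W_j+cA_K=o(S_K).
\]
The function $F$ is bounded on $\X$, so \eqref{eq:abel} and Jensen's inequality give
\[
\limsup_K\E F(\bar\x_{K+1})\le F(\x)+M\diam(\X)\Pr\{\sigma<\infty\}.
\]
Let $j\to\infty$ and use \eqref{eq:sup}. Then let $\x$ tend to $\x_\star$ along a segment of strictly feasible points.

Now let $\lambda>1$, and rescale so that $\Lambda=1$. In \eqref{eq:hard}, take $\kappa=\gamma$ and replace the constraint by $|x|-\epsilon\le0$, where $\epsilon:=(1-\gamma^{-2})/6$. The proof of \eqref{eq:orbit} still applies. We claim that $w_k\ge\sqrt{k+1}/(2\gamma)$ for odd $k$. This is true at $k=1$. If it holds at $k$, then $x_{k+1}\ge1/2$ and
\[
w_{k+2}\ge w_k+\gamma_{k+1}\big(\tfrac12-3\epsilon\big)=w_k+\frac1{2\gamma\sqrt{k+1}}\ge\frac{\sqrt{k+3}}{2\gamma}.
\]
Odd indices carry at least half of $S_K$. Thus $\viol_K\ge1/4-\epsilon\ge1/12$ for every $K$.
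\end{proof}

\subsection{An illustrative example: the effect of the fresh sample}

Yu, Neely and Wei \cite{YNW} use the linearized dual update
\begin{equation}\label{eq:lin}
\vv_k:=\g_{\omega_k}(\x_k)+J_{\omega_k}(\x_k)\Delta\x_k .
\end{equation}
It avoids the exponential factor. The cancellation responsible for this is theirs (see also \cite{WYN}). We record it in our setting for comparison.

\begin{proposition}\label{prop:lin}
Suppose Assumption \ref{as:E}(a), (b), (d) holds, $\|J_\omega(\x)\|\le C$ for all $\omega$ and $\x$, and $\gamma_k\le1/(2C)$. With the update \eqref{eq:lin}, both $\gap_K$ and $\viol_K$ are at most $O((1+A_K)/S_K)$.
\end{proposition}

\begin{proof}
Fix $\z\ge0$. Add \eqref{eq:proj} at $\x=\x_\star$ to
\[
\|\z_{k+1}-\z\|^2\le\|\z_k-\z\|^2+2\gamma_k(\z_k-\z)^\top\vv_k+2\gamma_k^2\|\g_{\omega_k}(\x_k)\|^2+\tfrac12\|\Delta\x_k\|^2 .
\]
The terms $\z_k^\top J_{\omega_k}(\x_k)\Delta\x_k$ cancel. With $V_k$ as in \eqref{eq:onestep} and $\bm d_k:=\nabla f_{\omega_k}(\x_k)+J_{\omega_k}(\x_k)^\top\z$,
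\[
2\gamma_k\E[\Lag(\x_k,\z)-p_\star]+V_{k+1}\le V_k+2\gamma_k^2D^2+\E\big[2\gamma_k\|\bm d_k\|\|\Delta\x_k\|-\tfrac12\|\Delta\x_k\|^2\big].
\]
The function $\Lag(\cdot,\z)$ is $(M+C\|\z\|)$-Lipschitz. Replace $\x_k$ by $\x_{k+1}$ on the left, apply Young's inequality and sum to get
\[
2S_K\E[\Lag(\bar\x_{K+1},\z)-p_\star]\le V_1+A_K\big[2D^2+8(M+C\|\z\|)^2\big].
\]
Take $\z=0$ for the suboptimality. For the $i$th violation, take $\z_\star$ plus the $i$th unit vector.
\end{proof}

Now consider the linear program
\[
\min_{0\le x\le1}\ -x\quad\text{subject to}\quad\E[\omega x]\le0,
\qquad \Pr\{\omega=2\}=\Pr\{\omega=-1\}=\tfrac12 ,
\]
with steps $\gamma_k=4/\sqrt{k+6400}\le1/20$. It has the saddle point $(0,2)$. Here \eqref{eq:lin} reads $v_k=\omega_kx_{k+1}$, which is the Gauss--Seidel update with the old sample reused. By Proposition \ref{prop:lin}, its errors are $O(\log K/\sqrt K)$. With the fresh sample, $v_k=\omega_{k+1/2}x_{k+1}$, we instead have
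\begin{equation}\label{eq:fresh}
\liminf_{K\to\infty}\viol_K\ge3/16 .
\end{equation}

To prove this, put $t_k:=1/(1+z_k)$. If $\omega_k=-1$, then $x_{k+1}\ge\min\{1,\gamma_k/t_k\}$. For $w\ge1$ and $d\ge-1/2$, we have $1/(w+d)\le1/w-(d-2d^2)/w^2$. Apply this with $d=\gamma_kv_k$. Averaging over $\omega_{k+1/2}$ turns $d-2d^2$ into $\gamma_kx_{k+1}/2-5\gamma_k^2x_{k+1}^2\ge\gamma_kx_{k+1}/4$. Therefore
\[
\E t_{k+1}\le\E t_k-\frac{\gamma_k}{8}\E\min\{t_k^2,\gamma_kt_k\}
\le\Big(1-\frac{\gamma_k^2}{8}\Big)\E t_k+\frac{\gamma_k^3}{32}.
\]
Let $r_k:=\E t_k/\gamma_k$ and $\epsilon_k:=\gamma_k^2/32$. Since $\gamma_{k+1}\ge(1-\epsilon_k)\gamma_k$,
\[
(1-\epsilon_k)(r_{k+1}-\tfrac13)\le(1-4\epsilon_k)(r_k-\tfrac13).
\]
The sum of the $\epsilon_k$ diverges, so $\limsup r_k\le1/3$. By Jensen's inequality,
\[
\E G(x_{k+1})\ge\frac14\,\E\frac{\gamma_k}{\gamma_k+t_k}\ge\frac1{4(1+r_k)} .
\]
As $G$ is linear, \eqref{eq:fresh} follows. Mishchenko et al.\ \cite{Mish} found a similar benefit of sample reuse for the stochastic extragradient method.

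\section{Algorithm for \texorpdfstring{$\PC$}{PCVaR} and its threshold}\label{sec:CVaR}

We now strengthen the assumptions as follows.

\begin{assumption}\label{as:C}
The set $\X$ is compact, and the Lagrangian of $\PC$ has a saddle point. There are positive constants such that $\|\nabla f_\omega(\x)\|\le C_F$, $\|\nabla g^i_\omega(\x)\|\le C_i$ and $|g^i_\omega(\x)|\le D_i$ for all $\omega$ and $\x\in\X$.
\end{assumption}

Put $\tau_i:=1-\beta_i$. Following \cite{MB}, we run Algorithm \ref{alg} on
\begin{equation}\label{eq:lift}
\begin{aligned}
\min_{\x\in\X,\ u^0\in\R,\ |u^i|\le U_i}\quad&\E\Big[u^0+\frac{[f_\omega(\x)-u^0]^+}{1-\alpha}\Big]\\
\text{subject to}\quad&\E\Big[u^i+\frac{[g^i_\omega(\x)-u^i]^+}{\tau_i}\Big]\le0,\qquad i=1,\dots,m .
\end{aligned}
\end{equation}
The sampled subgradient of constraint $i$ in $(\x,u^i)$ is $(I_i\nabla g^i_\omega/\tau_i,\ 1-I_i/\tau_i)$, where $I_i$ indicates the event $g^i_\omega(\x)\ge u^i$. The objective is treated in the same way. Madavan and Bose take $U_i=D_i$, so a wider box amounts to running their method with a looser bound on $|g^i_\omega|$. In this section, $\gap_K$ and $\viol_K$ refer to $\PC$.

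Applying Theorem \ref{thm:upper} directly to \eqref{eq:lift} gives a constant $\Lambda$ of order $\tau_i^{-2}$. However, the large subgradients occur only when $I_i=1$, and each such event raises $u^i$. Summing the increments of $u^i$ therefore limits their frequency. The same bookkeeping underlies adaptive conformal inference \cite{GC}. Here it saves a factor of $\tau_i$.

\begin{theorem}[Upper bounds for $\PC$]\label{thm:cupper}
Suppose Assumption \ref{as:C} holds and
\begin{equation}\label{eq:box}
U_i\ge D_i+2(D_i+C_i\diam\X)/C_i^2\qquad\text{for all }i .
\end{equation}
For nonincreasing steps and either dual update, Algorithm \ref{alg} on \eqref{eq:lift} satisfies \eqref{eq:upper} with
\begin{equation}\label{eq:Lam}
\Lambda=\sum_{i=1}^m\frac{C_i^2}{1-\beta_i}+\max_i\frac{\beta_i}{1-\beta_i}.
\end{equation}
The constant $B$ now depends only on problem \eqref{eq:lift}, the starting point and an upper bound on $\gamma_1$.
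\end{theorem}

\begin{proof}
Problem \eqref{eq:lift} satisfies Assumption \ref{as:E}(a) and (b). Let $(\x_\star,\z_\star)$ be a saddle point for $\PC$. Choose minimizers $u^0_\star$ and $u^i_\star\in[-D_i,D_i]$ in \eqref{eq:RU} at $\x_\star$. The Lagrangian of \eqref{eq:lift} dominates that of $\PC$, with equality at this primal point for every $\z$. So we obtain a saddle point of \eqref{eq:lift} with value $p_\star$. By \eqref{eq:RU}, the errors for $\PC$ are at most those for \eqref{eq:lift}. It remains to prove \eqref{eq:diss} for \eqref{eq:lift}, with $\Lambda$ as in \eqref{eq:Lam} and sufficiently large $M$ and $D$.

Fix $k$ and put $L:=\sum_iC_i^2/\tau_i$. For each constraint, let
\[
s_i:=\gamma_kz_k^i,\qquad t_i:=s_i(I_i/\tau_i-1),\qquad \delta_i:=\Delta u^i_k .
\]
Thus $t_i$ is the move of $u^i$ before projection, and $\delta_i$ is the actual move. Call $i$ \emph{clipped} if they differ. For a block of variables with step $-\bm a$ before projection, call
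\[
\|\text{new}-\text{optimal}\|^2-\|\text{old}-\text{optimal}\|^2+2\langle\bm a,\text{old}-\text{optimal}\rangle
\]
its \emph{excess}. We bound the total excess in three steps. Below, $c$ denotes a constant independent of $k$ and of the step-sizes.

\step{Step (a) -- The auxiliary variables}
The excess of $u^0$ is at most $c\gamma_k^2$. That of $u^i$ is
\[
\delta_i^2+2(\delta_i-t_i)(u^i_k-u^i_\star)\le t_i\delta_i+2D_i|t_i-\delta_i| .
\]
This is an equality when $i$ is not clipped. For clipping at $U_i$, it follows from $-2u^i_k\le U_i-u^i_k=\delta_i$. Clipping at $-U_i$ is symmetric. Next, $\delta_i$ lies in $[-s_i,s_i\beta_i/\tau_i]$, and $t_i$ is an endpoint of this interval. Checking both endpoints gives
\begin{equation}\label{eq:two}
t_i\delta_i\le\frac{\beta_i}{\tau_i}s_i^2+\Big(\frac{\beta_i}{\tau_i}-1\Big)s_i\delta_i,
\end{equation}
with equality when $i$ is not clipped.

\step{Step (b) -- The decision variable}
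Split $\bm a=\bm a'+\bm a''$ in \eqref{eq:proj}, where $\bm a''$ collects the clipped constraints. The excess of $\x$ is at most $\|\bm a'\|^2+2\|\bm a''\|\diam\X$. For unclipped $i$, we have $s_iI_i/\tau_i=s_i+\delta_i$. The Cauchy--Schwarz inequality then gives
\[
\|\bm a'\|^2\le c\gamma_k^2(1+\|\z_k\|)+L\sum_{i\text{ unclipped}}s_i(s_i+\delta_i).
\]
For clipped $i$, the remaining terms from steps (a) and (b) satisfy
\begin{equation}\label{eq:clip}
\frac{2s_iI_iC_i\diam\X}{\tau_i}+2D_i|t_i-\delta_i|\le\frac{C_i^2}{\tau_i}s_i(s_i+\delta_i)\le Ls_i(s_i+\delta_i).
\end{equation}
Indeed, clipping at $U_i$ requires $I_i=1$. Then $u^i_k\le D_i$, so $\delta_i\ge U_i-D_i$, while $|t_i-\delta_i|\le s_i/\tau_i$. Clipping at $-U_i$ requires $I_i=0$. Then $u^i_k\ge-D_i$, so $s_i\ge U_i-D_i$, while $|t_i-\delta_i|=s_i+\delta_i$. In both cases, \eqref{eq:box} gives \eqref{eq:clip}.

\step{Step (c) -- Collecting terms}
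Define the bounded vectors $\h_k$ by $h^i_k:=\frac12(L+\beta_i/\tau_i-1)u^i_k$. By steps (a) and (b), the total excess is at most
\[
\Lambda\gamma_k^2\|\z_k\|^2+2\gamma_k\z_k^\top\Delta\h_k+c\gamma_k^2(1+\|\z_k\|).
\]
Take expectations and use convexity as in the proof of Theorem \ref{thm:upper}. Evaluating the objective at iterate $k+1$ instead of $k$ costs another $c\gamma_k^2(1+\zeta_k)$. Enlarging $M$ and $D$ gives \eqref{eq:diss}. Steps (b) and (c) of that proof now apply unchanged.
\end{proof}

The next theorem shows that the constant \eqref{eq:Lam} cannot be lowered when $m=1$. Its example does not depend on the horizon, and the bound holds for the iterates as well as their average.

\begin{theorem}[Lower bounds for $\PC$]\label{thm:clower}
Fix $\alpha,\beta\in[0,1)$ and $C,\gamma,\varepsilon>0$. Put
\[
\gamma_k=\frac{\gamma}{\sqrt k},\qquad \lambda:=\gamma^2\,\frac{C^2+\beta}{1-\beta}.
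\]
There is a deterministic problem with two variables and one constraint, satisfying Assumption \ref{as:C} with $C_1=C$, with the following property. For a suitable starting point, either dual update and any $U_1\ge D_1$, run Algorithm \ref{alg} on \eqref{eq:lift}, using a one-sided derivative at the kink of $g$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\lambda\le1/2$, then $F(\x_K)-p_\star$ and $\gap_K$ are at least $K^{\lambda-1/2-\varepsilon}$ for all large $K$.
\item If $\lambda>1/2$, then $F(\x_K)$ and $F(\bar\x_{K+1})$ tend to $\max_\X F>p_\star$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<\delta<\min\{1,C/3\}$, $a:=C-3\delta$ and $q\ge2$. On $\X=[-1,1]\times[0,1]$, define
\begin{equation}\label{eq:valley}
f(x,y):=\frac{y^q}{q},\qquad g(x,y):=a|x|+\frac{\delta|x|^{1+\delta}}{(1+y)^\delta}.
\end{equation}
The last term is the perspective of a convex function. So $g$ is convex, and $\|\nabla g\|\le C$. The feasible set is $\{x=0\}$, and the origin with multiplier zero is a saddle point. Start at $(x,y)=(1,0)$ with both auxiliary variables zero. We will show that the oscillation of $x$ inflates the multiplier. The last term of $g$ then pushes $y$ upward against the objective.

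Put $\tau:=1-\beta$ and
\[
\Lambda_\delta:=\frac{a^2+\beta}{\tau},\qquad
\theta:=\min\Big\{\frac12,\ \frac{\gamma^2\Lambda_\delta}{2(1+\delta/\tau)}\Big\},\qquad
\mu:=\Big(\frac12-\theta\Big)(2+\delta).
\]
As $\delta\downarrow0$, $\mu$ tends to $[1-\lambda]^+$. In case (i), choose $q$ large and $\nu>0$ so that $\nu(q-1)=\frac12-\lambda+\frac\varepsilon2$ and $\nu q<\frac12-\lambda+\varepsilon$. In case (ii), take $q=2$ and $\nu=0$. In both cases, we can fix $\delta$ so small that
\begin{equation}\label{eq:mu}
\mu<\min\{1,\ \tfrac12+\nu(q-1)\}.
\end{equation}
It suffices to prove that
\begin{equation}\label{eq:goal}
\liminf_{k\to\infty}k^\nu y_k\ge1 .
\end{equation}
Indeed, the averages of $y_k$ then satisfy the same bound, and both claims follow.

Write $u_k$, $I_k$ and $\psi_k$ for the auxiliary variable, the indicator and the value of the constraint in \eqref{eq:lift} at iterate $k$. Put
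\[
s_k:=\gamma_kz_k,\qquad r_k:=\|(x_k,u_k)\|,\qquad \bm d_k:=\big(I_k\partial_xg(x_k,y_k)/\tau,\ 1-I_k/\tau\big).
\]
The pair $(x_{k+1},u_{k+1})$ is the projection of $(x_k,u_k)-s_k\bm d_k$ onto $[-1,1]\times[-U_1,U_1]$. Call step $k$ \emph{free} if this projection has no effect. Below, $c_1,c_2,\dots$ are positive constants independent of $k$.

\step{Step (a) -- The oscillation has size $O(s_k)$}
Since $\psi_k\ge g(x_k,y_k)\ge0$, the multiplier is nondecreasing. Also $z_2>0$, since $x_1=x_2=1$. From $g\le x\,\partial_xg\le(1+\delta)g$, we obtain
\begin{equation}\label{eq:euler}
c_1r_k\le\psi_k\le\langle\bm d_k,(x_k,u_k)\rangle\le(1+\delta/\tau)\psi_k .
\end{equation}
The first inequality uses $\psi_k\ge\max\{a|x_k|,u_k,-\beta u_k/\tau\}$, and the fact that $u_k\equiv0$ when $\beta=0$. Thus $r_{k+1}^2\le r_k^2-2c_1s_kr_k+c_2s_k^2$.

For $k\ge2$, let $t_k:=r_k/s_k$. We have $t_k^2=O(k)$ and $s_k^2\le(1+1/k)s_{k+1}^2$. Hence $t_{k+1}^2\le t_k^2-2c_1t_k+c_3$. Such a sequence is bounded, so there is $T$ with
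\begin{equation}\label{eq:T}
r_k\le Ts_k\qquad\text{for all }k\ge2 .
\end{equation}

\step{Step (b) -- The multiplier grows at least as $k^\theta$}
On a free step, $s_kI_k/\tau=s_k+\Delta u_k$. The bound $|\partial_xg|\ge a$ and the equality case of \eqref{eq:two} give
\[
s_k^2\|\bm d_k\|^2\ge\Lambda_\delta s_k^2+(\Lambda_\delta-1)s_k\Delta u_k .
\]
Expand $r_{k+1}^2$, apply \eqref{eq:euler} and divide by $z_k$ to get
\[
2(1+\delta/\tau)\gamma_k\psi_k\ge\Lambda_\delta\gamma_k^2z_k+(\Lambda_\delta-1)\gamma_k\Delta u_k+\frac{r_k^2-r_{k+1}^2}{z_k}.
\]
The weights $\gamma_k$ and $1/z_k$ are nonincreasing, and $u_k$ and $r_k$ are bounded. So the last two terms have uniformly bounded sums over intervals of indices $k\ge2$. Under either dual update, $\sum_{i=j}^{k-1}\gamma_i\psi_i\le z_k-z_j+\gamma_j\psi_j$. Hence, if $j\ge2$ and steps $j,\dots,k-1$ are free,
\begin{equation}\label{eq:growth}
z_k\ge z_j-c_4+\theta\sum_{i=j}^{k-1}\frac{z_i}{i}.
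\end{equation}

If $z_k$ were bounded, \eqref{eq:T} would make all late steps free, and \eqref{eq:growth} would force $z_k\to\infty$. So there is $k_0\ge2$ with $z_{k_0}\ge2c_4$. Given $k\ge k_0$, let $j\in[k_0,k]$ be the smallest index such that steps $j,\dots,k-1$ are free. Iterating \eqref{eq:growth},
\[
z_k\ge\frac{z_j}{2}\prod_{i=j}^{k-1}\Big(1+\frac\theta i\Big)\ge\frac{z_j}{2}\Big(\frac kj\Big)^\theta .
\]
Either $j=k_0$, or step $j-1$ ends on the boundary. In the latter case $r_j\ge\min\{1,U_1\}$, and \eqref{eq:T} bounds $z_j$ below by a constant multiple of $\sqrt j\ge j^\theta$. In both cases,
\begin{equation}\label{eq:s}
s_k\ge c_5k^{\theta-1/2}.
\end{equation}

\step{Step (c) -- Proof of \eqref{eq:goal}}
Call step $i$ a \emph{hit} if $I_i=1$. At any other step, $u_i$ is positive, $x$ does not move, and $u$ moves by $-s_i$ before projection. We have $s_i\ge s_k/2$ for $k\le i\le4k$. By \eqref{eq:T}, for large $k$ the $\lceil2T\rceil+1$ steps starting at $k$ contain a hit. So the $W:=2\lceil2T\rceil+2$ steps starting at $k$ contain two successive hits $j<j'$. For these,
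\[
|x_j|+|x_{j'}|=|x_j|+|x_{j+1}|\ge\min\{1,as_j\}.
\]
The constraint contributes $P_i:=s_iI_i\delta^2|x_i|^{1+\delta}(1+y_i)^{-1-\delta}/\tau\ge0$ to the update of $y$. By \eqref{eq:s}, $P_i\ge c_6k^{-\mu}$ at one of the two hits.

The objective subtracts at most $\gamma_i'y_i^{q-1}$, where $\gamma_i':=\gamma_i/(1-\alpha)$. For large $i$, the map $y\mapsto y-\gamma_i'y^{q-1}$ is increasing on $[0,1]$. Considering $y_i\ge\ell$ and $y_i<\ell$ separately, we find for any $\ell\in(0,1]$ that
\[
y_{i+1}\ge\min\{\ell,\ y_i+P_i\}-\gamma_i'\ell^{q-1}.
\]
Iterate this over the $W$ steps with $\ell=k^{-\nu}$ to get
\[
y_{k+W}\ge\min\{k^{-\nu},\ y_k+c_6k^{-\mu}\}-W\gamma_k'k^{-\nu(q-1)} .
\]
The last term is $o(k^{-\mu})$ by \eqref{eq:mu}, and it is $o(k^{-\nu})$ because $q\ge2$. So for each $\eta\in(0,1)$ and all large $k$,
\[
y_{k+W}\ge\min\{\eta k^{-\nu},\ y_k+\tfrac12c_6k^{-\mu}\}.
\]
The sum of $k^{-\mu}$ diverges along each residue class modulo $W$, while $y_k\le1$. In each class, the inequality $y_k\ge\eta k^{-\nu}$ must therefore hold at some late index, and the last display preserves it from then on. This proves \eqref{eq:goal}.
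\end{proof}

\begin{remark}[Convergence to the worst feasible point]\label{rem:wrong}
When $\alpha=\beta=0$, both auxiliary variables stay at zero. The iterates are then those of Algorithm \ref{alg} on $\PE$ with data \eqref{eq:valley}, which satisfies Assumption \ref{as:E} with $N=0$ and constant $C^2$. Given $\Lambda\gamma^2>1/2$, choose $C^2\le\Lambda$ with $1/2<C^2\gamma^2<1$. Theorem \ref{thm:upper} gives $s_k\to0$, and so $x_k\to0$ by \eqref{eq:T}. The iterates converge to $(0,1)$, which maximizes the objective over the feasible set.
\end{remark}

Together, Theorems \ref{thm:cupper} and \ref{thm:clower} identify the critical constant for steps $\gamma/\sqrt k$. For one constraint, under Assumption \ref{as:C} and \eqref{eq:box}, it is
\[
\gamma_{\mathrm{crit}}=\sqrt{\frac{1-\beta}{2(C^2+\beta)}} .
\]
Below this value, the error bounds vanish for every such problem. Above it, the method fails on some such problem. The value does not depend on the risk level $\alpha$ of the objective.

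\section{Conclusions and future work}

For nonincreasing steps, the restriction $P_3A_K<1$ in \cite{MB} can be dropped. The cost is a factor $e^{\Lambda A_K}$ in suboptimality and $e^{\Lambda A_K/2}$ in violation, and neither exponent can be improved. The Gauss--Seidel and Jacobi updates share these exponents. Our lower bounds concern Algorithm \ref{alg} and not the problem class, as Proposition \ref{prop:lin} makes clear.

Several questions remain. We do not decide whether a fixed problem can fail at exactly $\lambda=1/2$, or at exactly $\lambda=1$ under Slater's condition. For positive risk levels, we prove sharpness only for suboptimality with one constraint, and we do not optimize the dependence of $B$ on those levels. We also do not know whether Theorem \ref{thm:cupper} holds without compactness or with the narrowest box $U_i=D_i$.

\begin{thebibliography}{99}\small

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26, 2002.

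\bibitem{MB} A.~N. Madavan and S.~Bose. A stochastic primal-dual method for optimization with conditional value at risk constraints. arXiv:1908.01086. Result numbers refer to the arXiv version.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Subgradient methods for saddle-point problems. \emph{Journal of Optimization Theory and Applications}, 142, 2009.

\bibitem{Xu} Y.~Xu. Primal-dual stochastic gradient method for convex programs with many functional constraints. \emph{SIAM Journal on Optimization}, 30, 2020. arXiv:1802.02724.

\bibitem{BDL} D.~Boob, Q.~Deng and G.~Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. \emph{Mathematical Programming}, 197, 2023. arXiv:1908.02734.

\bibitem{MJY} M.~Mahdavi, R.~Jin and T.~Yang. Trading regret for efficiency: online convex optimization with long term constraints. \emph{Journal of Machine Learning Research}, 13, 2012.

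\bibitem{JC} A.~Jacobsen and A.~Cutkosky. Unconstrained online learning with unbounded losses. \emph{ICML}, 2023. arXiv:2306.04923.

\bibitem{NeuO} G.~Neu and N.~Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. arXiv:2402.13903, 2024.

\bibitem{AMW} A.~Alacaoglu, Y.~Malitsky and S.~J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951, 2025.

\bibitem{YLL} K.~Yu, J.~Lee and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\bibitem{BM} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.

\bibitem{BGP} J.~P. Bailey, G.~Gidel and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. \emph{COLT}, 2020.

\bibitem{YNW} H.~Yu, M.~J. Neely and X.~Wei. Online convex optimization with stochastic constraints. \emph{NeurIPS}, 2017.

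\bibitem{WYN} X.~Wei, H.~Yu and M.~J. Neely. Online primal-dual mirror descent under stochastic constraints. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 4, 2020.

\bibitem{Mish} K.~Mishchenko, D.~Kovalev, E.~Shulgin, P.~Richt\'arik and Y.~Malitsky. Revisiting stochastic extragradient. \emph{AISTATS}, 2020.

\bibitem{GC} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.

\end{thebibliography}
\end{document}
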